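# Counting Constraints Instead of Dimensions: Generalization Bounds for Adversarial Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The covering-number bound of Mustafa, Lei and Kloft (2022) applies to general adversarial attacks, but it pays the square root of the dimension of the noise set. In this paper, we replace that dimension by $r+q$. Here $r$ is the output dimension of a learned linear first layer, and $q$ is the number of constraints that couple the coordinates of the attack. All $\ell_p$ attacks with $0\le p\le\infty$ have $q=1$, as do their clipped, quantized and input-dependent versions. The bound is uniform over the class, concerns the exact adversarial loss, and keeps the rate $n^{-1/2}$. For deep networks it replaces the input dimension by the rank of the first layer. For multi-class linear models it gives a dependence that is logarithmic in both the input dimension and the number of classes. This confirms a conjecture of Mustafa et al. for these attacks. We also show that no bound polynomial in $r$ and polylogarithmic in the input dimension holds for all additive attacks, and that the dependence on $r$ and $q$ is optimal up to logarithms.

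## 1. Introduction

Adversarial training fits a model to the worst perturbation of each training example (Madry et al., 2018). A basic question is how well the resulting training loss predicts the adversarial loss on new data. Mustafa et al. (2022, Theorem 4.8) gave an answer for general models and attacks. They pair each example with every point of a net of the noise set and cover the ordinary loss class on the enlarged sample. For an attack on all $d$ input coordinates the net has size exponential in $d$, and their bounds for linear models and networks acquire a factor $\sqrt d$.

They conjectured that for an additive attack on a model that first reduces the dimension, the reduced dimension should take the place of $d$. This is immediate when the reduction is fixed. When it is learned, each candidate matrix sees a different image of the noise set, and covering the matrices themselves brings $d$ back. Moreover, attacks used in practice are often not additive. Even clipping to the valid pixel range makes the set of perturbations depend on the input.

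Our approach is to discretize the *Lagrange multipliers* of the attacker's problem. An attack with very many degrees of freedom often has only one multiplier. Our contributions are the following.

- We prove a modular generalization bound in which the dimension of the noise set is replaced by $r+q+\log M$. It holds whenever each attack set is a union of $M$ sets with $q$ coupling constraints. These sets may depend on the input in any way.
- For deep networks we recover the bound of Mustafa et al. with the same norm factor and with $\sqrt d$ replaced by $\sqrt{r+q+\log M}$, where $r$ is the rank of the first layer.
- For $K$-class linear models under convex attacks, $r$ can be replaced by $\log K$.
- We obtain the same improvement for fast rates.
- We show that each of $r$, $q$ and $\log M$ is necessary. In particular, some additive attack forces a gap of order $\sqrt{d/n}$ although $r=O(\log d)$.

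Section 2 reviews related work and Section 3 fixes the setting. Section 4 contains the main result, which Section 5 applies to linear models and networks. Sections 6 and 7 give fast rates and lower bounds. Proofs are in the appendix.

## 2. Related Work

**Adversarial attacks** Besides $\ell_p$ balls, common threat models include sparse attacks with input-dependent pixel ranges (Croce & Hein, 2019), patches (Brown et al., 2017) and spatial transformations (Engstrom et al., 2019). Section 3 describes such attacks in a common form.

**Uniform generalization bounds** Khim & Loh (2018), Yin et al. (2019) and Awasthi et al. (2020) analyze linear models through the closed form of the optimal additive $\ell_p$ attack. The multi-class bounds in the first two works are polynomial in $K$. Attias et al. (2019) treat finite noise sets.

For deep networks, Wei & Ma (2020) and Xiao et al. (2022; 2023; 2024) cover or perturb the weights and so avoid a net of the noise set. Their bounds involve either a power of the dimensions of the weight matrices or their entrywise $\ell_1$ norms. For a first layer with entries of equal magnitude, the entrywise norm is $\sqrt d$ times the sum of the row norms, even at rank one. Thus these bounds do not yield the conjectured reduction.

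**Improper learning** Montasser (2026) and Hanneke & Shaeiri (2026) show that bagging learns binary VC classes robustly with no dependence on the noise set. These guarantees concern a particular aggregated predictor. They do not give uniform convergence, which can fail for VC classes (Montasser et al., 2019). Our bounds hold for every model in the class, however it was trained.

**Techniques** Our estimator adapts precision sampling (Andoni et al., 2011), written as a randomized telescoping sum (Rhee & Glynn, 2015). Bounding the size of a class by the information needed to answer queries about its members is familiar from one-way communication complexity (Kremer et al., 1999). For nonconvex attacks we use a Shapley–Folkman argument (see Aubin & Ekeland, 1976) in the style of pipage rounding (Ageev & Sviridenko, 2004). The lower bounds adapt packing constructions of Feldman (2016) and Magen & Shamir (2023).

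## 3. Problem Setup

Let $S=\{(x_i,y_i)\}_{i=1}^n$, $n\ge2$, be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^d$. An attack is a map $A:\mathcal X\times\mathcal B\to\mathbb R^d$ with noise set $\mathcal B$. We write $U(x)=A(x,\mathcal B)$ for the *attack set* of $x$. For a loss $\ell$ with values in $[0,1]$, put

$$R_{\rm adv}(f)=\mathbb E\sup_{v\in U(x)}\ell(f(v),y),\qquad \hat R_{\rm adv}(f)=\frac1n\sum_{i=1}^n\sup_{v\in U(x_i)}\ell(f(v),y_i).$$

Let $\mathcal G_{\rm adv}$ be the class of the functions $(x,y)\mapsto\sup_{v\in U(x)}\ell(f(v),y)$ with $f\in\mathcal F$. We make the usual measurability assumptions.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and spectral norms, and $d_H$ for the Hausdorff distance. The support function of a set $U$ is $\sigma_U(t)=\sup_{v\in U}\langle t,v\rangle$. The covering number $\mathcal N_\infty(\epsilon,\mathcal G,S)$ is the least number of vectors that approximate every $g\in\mathcal G$ within $\epsilon$ at all points of $S$. The letter $C$ denotes absolute constants.

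**Assumption 3.1 (Models).** We have $\mathcal F=\{x\mapsto h(Wx):h\in\mathcal H,\ W\in\mathcal W\}$, where $\mathcal W\subset\mathbb R^{r\times d}$ and $\|W-W_0\|_F\le F$ on $\mathcal W$ for a fixed $W_0$. For all $h\in\mathcal H$ and $y$, the map $\xi\mapsto\ell(h(\xi),y)$ is $\kappa$-Lipschitz. We put $s=\|W_0\|_{\rm op}+F$.

The class $\mathcal H$ of heads is otherwise arbitrary. The next definition measures how strongly an attack ties the coordinates together.

**Definition 3.2 (Coupled sets).** Let $q\ge1$. A nonempty set $U\subset\mathbb R^d$ is *$q$-coupled* if

$$U=\Big\{v:\ \text{there are }c_1,\dots,c_d\text{ with }(v_j,c_j)\in\Gamma_j\text{ for all }j\text{ and }\sum_{j=1}^dc_j\in\Omega\Big\},\tag{1}$$

where one of the following holds:

- **(a)** each $\Gamma_j\subset\mathbb R\times\mathbb R^q$ is compact and convex, and $\Omega\subset\mathbb R^q$ is closed and convex;
- **(b)** each $\Gamma_j\subset\mathbb R\times\mathbb R$ is an arbitrary compact set, and $\Omega=(-\infty,b]$.

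Thus $\Gamma_j$ lists the values available to coordinate $j$ together with their costs, and only the total cost is constrained. For example, let $I_j\subset\mathbb R$ be compact and let $c_j$ be bounded and lower semicontinuous on $I_j$. Taking truncated epigraphs shows that $\{v\in\prod_jI_j:\sum_jc_j(v_j)\le b\}$ has type (b). It also has type (a) if the $I_j$ are intervals and the $c_j$ are convex.

**Assumption 3.3 (Attack).** Each $U(x)$ is within Hausdorff distance $\zeta\ge0$ of a union of at most $M$ sets that are $q$-coupled, which we call pieces. The set $U(x)$ and its pieces lie in the ball of radius $\Psi$ about the origin. If pieces of type (b) are used, then $W_0=0$.

| Attack | $q$ | $M$ |
|---|---|---|
| $\ell_p$ with $0\le p\le\infty$, with input-dependent weights, masks, pixel ranges or pixel grids | $1$ | $1$ |
| Intersection of $k$ weighted $\ell_p$ balls ($p\ge1$) and a box | $k$ | $1$ |
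| Patch of fixed shape, with any content and location | $1$ | $\le d$ |
| Lipschitz transformation with $k$ bounded parameters, followed by clipped $\ell_\infty$ noise | $1$ | $O(\zeta^{-k})$ |
| Any bounded attack, with single points as pieces | $1$ | size of a $\zeta$-net of $U(x)$ |

In the first three rows $\zeta=0$.

## 4. Main Results

A model sees the attack only through the image $WU(x)\subset\mathbb R^r$. We will cover these images as $W$ varies, without covering $W$ itself.

By duality, the support function of the image of a set of type (a) is an infimum, over $q$ multipliers, of sums with one convex term per column of $W$. Our first lemma says that any one such sum can be estimated from a random observation that carries little information about $W$.

**Lemma 4.1.** *For every $\eta>0$ there are distributions $Q_W$, $W\in\mathbb R^{r\times d}$, with*

$$\mathrm{KL}(Q_W\|Q_{W'})\le C\log^3(2d)\,\|W-W'\|_F^2/\eta^2$$

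*and the following property. Let $\|u\|\le1$, and let $\Phi(t)=\sum_{j=1}^d\psi_j(t_j)$ with convex $\psi_j:\mathbb R\to\mathbb R$. Then there is a statistic $\hat\Phi$ such that, for every $W$ and every subgradient $a$ of $\Phi$ at $W^\top u$,*

$$Q_W\big(|\hat\Phi-\Phi(W^\top u)|\le\eta\|a\|\big)\ge3/4 .$$

The distributions do not depend on $u$ or $\Phi$. Hence $O(\log N)$ independent observations answer $N$ queries at once, and Fano's inequality limits the number of matrices that the queries can tell apart.

**Lemma 4.2.** *Let $\mathcal W$ be as in Assumption 3.1. Let $U_1,\dots,U_N$ be $q$-coupled sets of type (a) in the ball of radius $\Psi$, and let $\|u_1\|,\dots,\|u_N\|\le1$. For every $\epsilon>0$ there is $\mathcal P\subset\mathcal W$ with*

$$\log|\mathcal P|\le\frac{CF^2\Psi^2}{\epsilon^2}\log^3(2d)\Big[\log(2N)+q\log\Big(2+\frac{qF\Psi}{\epsilon}\Big)\Big]$$

*such that every $W\in\mathcal W$ has a $W'\in\mathcal P$ with $\max_k|\sigma_{U_k}(W^\top u_k)-\sigma_{U_k}(W'^\top u_k)|\le\epsilon$.*

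The lemma needs no constraint qualification and no bound on the multipliers. We next pass from support functions to the images themselves, including nonconvex ones. Define

$$\mathcal L(\epsilon)=\log^3(2d)\Big[\log(2nM)+(r+q)\log\Big(2+\frac{qs\Psi}{\epsilon}\Big)\Big].$$

**Lemma 4.3.** *Under Assumptions 3.1 and 3.3, for every positive $\epsilon\ge4s\zeta$ there is $\mathcal P\subset\mathcal W$ with $\log|\mathcal P|\le CF^2\Psi^2\mathcal L(\epsilon)/\epsilon^2$ such that every $W\in\mathcal W$ has a $W'\in\mathcal P$ with*

$$\max_{i\le n}d_H\big(WU(x_i),W'U(x_i)\big)\le\epsilon .$$

We may now choose the extended sample *after* the matrix. Given $W$ and $\epsilon$, let $C_i$ be a smallest $\epsilon/(4\kappa)$-net of $WU(x_i)$ contained in that set. Put $\tilde S_{W,\epsilon}=\{(\xi,y_i):i\le n,\ \xi\in C_i\}$. The volume bound gives

$$|\tilde S_{W,\epsilon}|\le n\,(1+8\kappa s\Psi/\epsilon)^r.\tag{2}$$

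Let $H$ be any nonincreasing function, possibly depending on $S$, with

$$H(\epsilon)\ge\sup_{W\in\mathcal W}\log\mathcal N_\infty\big(\epsilon/4,\ \ell\circ\mathcal H,\ \tilde S_{W,\epsilon}\big).$$

The right side is a covering number of the ordinary, non-adversarial loss class of the heads.

**Lemma 4.4.** *Under Assumptions 3.1 and 3.3, for every positive $\epsilon\ge8\kappa s\zeta$,*

$$\log\mathcal N_\infty(\epsilon,\mathcal G_{\rm adv},S)\le H(\epsilon)+\frac{C\kappa^2F^2\Psi^2}{\epsilon^2}\mathcal L(\epsilon/\kappa).$$

This leads to our main result.

**Theorem 4.5.** *Let Assumptions 3.1 and 3.3 hold and let $\gamma\in(0,1)$. With probability at least $1-\gamma$, for all $f\in\mathcal F$ and all $\alpha\in(0,1]$ with $\alpha\ge8\kappa s\zeta$,*

$$\begin{aligned}R_{\rm adv}(f)\le{}&\hat R_{\rm adv}(f)+3\sqrt{\frac{\log(2/\gamma)}{2n}}+8\alpha+\frac{24}{\sqrt n}\int_\alpha^1\sqrt{H(\epsilon)}\,d\epsilon\\&+C\kappa F\Psi\log(1/\alpha)\sqrt{\frac{\mathcal L(\alpha/\kappa)}{n}}.\end{aligned}$$

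For $\alpha=1/n$, the last term is $\tilde O\big(\kappa F\Psi\sqrt{(r+q+\log M)/n}\big)$. Here and below, $\tilde O$ hides factors polylogarithmic in $n$, $q$, the dimensions and the scale parameters.

*Remark 4.6.* Take $\mathcal W=\{I\}$, $W_0=I$ and $F=0$. Every bounded attack satisfies Assumption 3.3 for every $\zeta>0$, and the last term vanishes. What remains is Theorem 4.8 of Mustafa et al. (2022) for losses that are Lipschitz in the input, up to constants in the scales. The gain comes from moving a learned layer into $\mathcal W$. By (2), the extended sample is then exponential only in $r$.

*Remark 4.7.* Up to further logarithms in $d$, the theorem also holds with $q=M=1$ for additive noise from the ball of any norm that is invariant under permutations and sign changes. Appendix A.5 gives the reduction.

## 5. Applications

Let $\mathcal Y=\{1,\dots,K\}$. We use the ramp loss $\ell_\rho(t,y)=\min\{1,(1-(t_y-\max_{k\ne y}t_k)/\rho)_+\}$, which equals one on misclassified points.

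### 5.1. Multi-class Linear Classifiers

For a linear model, only $K-1$ directions of each image matter. We can therefore use Lemma 4.2 directly.

**Corollary 5.1.** *Let $\mathcal F=\{x\mapsto Wx:W\in\mathbb R^{K\times d},\ \|W\|_F\le\Lambda\}$. Let Assumption 3.3 hold with pieces of type (a) and $\zeta\le\rho/(4\Lambda n)$. With probability at least $1-\gamma$, for all $f\in\mathcal F$,*

$$R_{\rm adv}(f)\le\hat R_{\rm adv}(f)+\frac8n+3\sqrt{\frac{\log(2/\gamma)}{2n}}+\frac{C\Lambda\Psi\log n\,\log^{3/2}(2d)}{\rho\sqrt n}\sqrt{\log(2nMK)+q\log\Big(2+\frac{qn\Lambda\Psi}{\rho}\Big)}.$$

*Remark 5.2.* For $\ell_\infty$ noise of radius $\beta$, we may take $\Psi=\sup_x\|x\|+\sqrt d\beta$. Corollary 5.3 of Mustafa et al. (2022) contains this same radius, multiplied by a further factor $\sqrt d$. Khim & Loh (2018) and Yin et al. (2019) avoid the further factor but pay a power of $K$. Corollary 5.1 pays neither, and it allows non-additive attacks such as an $\ell_p$ ball intersected with $[0,1]^d$.

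### 5.2. Neural Networks

Consider networks $x\mapsto W^L\phi(W^{L-1}\cdots\phi(W^1x))$ with $L\ge2$. The activation $\phi$ acts coordinatewise, is 1-Lipschitz and satisfies $\phi(0)=0$. Let $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$ denote the sum and the maximum of the Euclidean row norms. We impose

$$\|W^l\|_{2,1}\le a_l,\quad\|W^l\|_{\rm op}\le s_l\quad(l<L),\qquad\|W^L\|_F\le a_L,\quad\|W^L\|_{2,\infty}\le s_L.\tag{3}$$

**Corollary 5.3.** *Let $r\le d$ and $\kappa=\frac2\rho\prod_{l\ge2}s_l$. Let Assumption 3.3 hold with $\zeta\le1/(16\kappa a_1n)$. With probability at least $1-\gamma$, every network $f$ that satisfies (3) and $\operatorname{rank}W^1\le r$ obeys*

$$R_{\rm adv}(f)\le\hat R_{\rm adv}(f)+\tilde O\Bigg(\frac{L\Psi}{\rho}\prod_{l=1}^Ls_l\,\Big(\sum_{l=1}^L\frac{a_l^2}{s_l^2}\Big)^{1/2}\sqrt{\frac{r+q+\log M}{n}}+\sqrt{\frac{r+\log(1/\gamma)}{n}}\Bigg).$$

*Remark 5.4.* Corollary 5.15 of Mustafa et al. (2022) has the same norm factor multiplied by $\sqrt{d/n}$. For the $\ell_\infty$ attack considered there, $q=M=1$, so the bound improves by $\sqrt{d/r}$ up to logarithms. This is the conjectured dependence, with the row space of $W^1$ learned from the data. There is no gain when $r$ is of order $d$. For a noise set of dimension below $r$, such as a pure rotation, their bound remains the better one.

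## 6. Fast Rates

Lemma 4.4 bounds an $\ell_\infty$ covering number, so it also gives fast rates. Let $\mathrm{err}_{\rm adv}(f)$ be the probability that $f$ misclassifies some point of $U(x)$.

**Theorem 6.1.** *Let Assumptions 3.1 and 3.3 hold with $\ell=\ell_\rho$ and $64\kappa s\zeta\le1$. Suppose that $H(1/8)\le H^*$ for all samples of size $2n$. With probability at least $1-\gamma$, for all $f\in\mathcal F$,*

$$\mathrm{err}_{\rm adv}(f)\le8\hat R_{\rm adv}(f)+C\,\frac{H^*+\kappa^2F^2\Psi^2\mathcal L(1/\kappa)+\log(2/\gamma)}{n}.$$

*Remark 6.2.* For the networks of Corollary 5.3, with fixed norms and zero adversarial training loss, the decomposition in Appendix B gives the rate $\tilde O((r+q+\log M)/n)$. The fast rate of Mustafa et al. (2022, Section 6) for $\ell_\infty$ attacks is $\tilde O(d/n)$.

## 7. Lower Bounds

None of the three parameters in the last term of Theorem 4.5 can be dropped.

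**Theorem 7.1.** *There is $c>0$ with the following property. For every sufficiently large integer $D$, each case below is realized by a problem with a single head, $F=1$, $s=2$, $\kappa\le6$, $\Psi\le3$ and $\zeta=0$, for which*

$$\mathbb E\sup_{f\in\mathcal F}\big(R_{\rm adv}(f)-\hat R_{\rm adv}(f)\big)\ge c\sqrt{D/n}\qquad\text{for all }n\ge D.$$

1. *The attack is additive with a symmetric convex noise set, $d=q=D$, $M=1$ and $r=O(\log D)$.*
2. *The attack is additive with a finite noise set, $d=D$, $q=1$, $\log M\le D$ and $r=O(\log D)$.*
3. *The attack is trivial, $q=M=1$, $r=D$ and $d=O(\log D)$.*

*Remark 7.2.* With a single head we may take $H=0$, so Theorem 4.5 matches all three cases up to logarithms. Case 1 also shows that additivity and convexity of the attack do not suffice for the conjecture. They admit no bound of the form $\mathrm{poly}(r,\log d,\log n)/\sqrt n$.

## 8. Conclusion

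Behind a learned linear layer, the statistical cost of an attack is controlled by the size of that layer and the number of constraints that couple the attacked coordinates. The number of coordinates enters only through logarithms and the Euclidean radius of the attacked inputs. We have not optimized the logarithmic factors. We also leave open the cases of several nonconvex budgets and of many local constraints, such as smoothness of the perturbation.

## A. Proofs of the Main Results in Section 4

We write $W_j$ for the $j$-th column of $W$. We often use the volume bound: a subset of a ball of radius $R$ in $\mathbb R^k$ contains a $\theta$-net of itself with at most $(1+2R/\theta)^k$ points.

### A.1. Estimating a Separable Convex Function

*Proof of Lemma 4.1.* Put

$$T=\lceil\log_4d\rceil,\qquad\tau=\sqrt{2\log(16d(T+1))},\qquad\nu=\frac{\eta}{26\tau\sqrt{T+1}}.$$

**The observation.** For each column $j$, draw a level $k_j\in\{0,\dots,T\}$ with $\Pr(k_j\ge k)=4^{-k}$ for $0\le k\le T$. Draw also standard Gaussian vectors $G_{j,0},\dots,G_{j,T}\in\mathbb R^r$. All these variables are independent. Put $Y_{j,k}=W_j+\nu2^{-k}G_{j,k}$. Let $Q_W$ be the joint law of the levels and of those $Y_{j,k}$ with $k\le k_j$.

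The law of the levels does not depend on $W$. The chain rule therefore gives

$$\mathrm{KL}(Q_W\|Q_{W'})=\sum_{j=1}^d\sum_{k=0}^T4^{-k}\,\frac{\|W_j-W'_j\|^2}{2\nu^24^{-k}}=\frac{(T+1)\|W-W'\|_F^2}{2\nu^2}.$$

Since $\tau^2(T+1)^2\le C\log^3(2d)$, this is the stated bound.

**The statistic.** Define

$$\hat\psi_{j,k}=\min\big\{\psi_j(z):|z-\langle u,Y_{j,k}\rangle|\le\tau\nu2^{-k}\big\},$$

$$\hat\Phi=\sum_{j=1}^d\big(\hat\psi_{j,0}+Z_j\big),\qquad Z_j=\sum_{k=1}^{k_j}4^k\big(\hat\psi_{j,k}-\hat\psi_{j,k-1}\big).$$

Then $\hat\Phi$ is a function of the observation.

Let $t=W^\top u$. The event that $|\langle u,G_{j,k}\rangle|\le\tau$ for all $j$ and $k$ fails with probability at most $2d(T+1)e^{-\tau^2/2}=1/8$. Fix Gaussian vectors in this event. The interval defining $\hat\psi_{j,k}$ then contains $t_j$. Since $\psi_j(z)\ge\psi_j(t_j)+a_j(z-t_j)$, we get

$$0\le\psi_j(t_j)-\hat\psi_{j,k}\le2\tau\nu2^{-k}|a_j|.\tag{4}$$

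The expectation of $\hat\Phi$ over the levels telescopes to $\sum_j\hat\psi_{j,T}$. By (4), it differs from $\Phi(t)$ by at most $2\tau\nu2^{-T}\sqrt d\,\|a\|\le2\tau\nu\|a\|$.

Inequality (4) also gives $|\hat\psi_{j,k}-\hat\psi_{j,k-1}|\le4\tau\nu2^{-k}|a_j|$, so $|Z_j|\le8\tau\nu|a_j|2^{k_j}$. The levels are independent and $\mathbb E\,4^{k_j}\le T+1$. Hence the variance of $\hat\Phi$ over the levels is at most $64\tau^2\nu^2(T+1)\|a\|^2$. By Chebyshev's inequality, with probability at least $8/9$,

$$|\hat\Phi-\Phi(t)|\le2\tau\nu\|a\|+24\tau\nu\sqrt{T+1}\,\|a\|\le\eta\|a\|.$$

The total failure probability is at most $1/8+1/9<1/4$. □

### A.2. Covering Support Functions

*Proof of Lemma 4.2.* Each $\sigma_{U_k}$ is $\Psi$-Lipschitz, so one matrix suffices if $\epsilon\ge2F\Psi$. Assume that $\epsilon<2F\Psi$, and put

$$\eta=\frac{\epsilon}{5\Psi}\le F,\qquad\mu=\frac\eta\Psi.$$

Let $\mathcal P\subset\mathcal W$ be a finite set whose vectors $(\sigma_{U_k}(W^\top u_k))_{k\le N}$ are pairwise more than $\epsilon$ apart in the sup norm. It suffices to bound $|\mathcal P|$, because a largest such set is a cover. In Steps 1–3 we fix one pair $(u,U)=(u_k,U_k)$.

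**Step 1: duality.** Represent $U$ as in (1). We may intersect $\Omega$ with the compact convex set of attainable total costs, so we take $\Omega$ compact. For $\varrho\ge0$, $t\in\mathbb R^d$ and $\lambda\in\mathbb R^q$, define

$$D_\varrho(t,\lambda)=\sigma_\Omega(\lambda)+\sum_{j=1}^d\ \max_{(v_j,c_j)\in\Gamma_j}\big(t_jv_j-\varrho v_j^2-\langle\lambda,c_j\rangle\big).$$

This function is convex in $\lambda$, and it is separable and convex in $t$. It is the maximum of

$$\langle t,v\rangle-\varrho\|v\|^2+\Big\langle\lambda,\ \omega-\sum_jc_j\Big\rangle$$

over the compact convex set $\prod_j\Gamma_j\times\Omega$. The last expression is continuous, concave in $(v,c,\omega)$ and affine in $\lambda$. Sion's minimax theorem gives

$$\inf_\lambda D_\varrho(t,\lambda)=\max_{v\in U}\big(\langle t,v\rangle-\varrho\|v\|^2\big)\in\big[\sigma_U(t)-\varrho\Psi^2,\ \sigma_U(t)\big].\tag{5}$$

**Step 2: absorbing the estimation error.** Fix $t$ and $\lambda$. Maximizing first over $c$ and $\omega$, we can write $D_\varrho(t,\lambda)=\max_v(\chi(v)-\varrho\|v\|^2)$. Here $\chi$ is a concave function on a compact box and does not depend on $\varrho$. Let $a$ be the maximizer for $\varrho=\mu$. It is a subgradient of $D_\mu(\cdot,\lambda)$ at $t$. Its norm can be much larger than $\Psi$, so we compare three values of $\varrho$.

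Evaluating at $a$ gives

$$D_{\mu/2}(t,\lambda)\ge D_\mu(t,\lambda)+\tfrac\mu2\|a\|^2 .$$

Strong concavity gives $\chi(v)-\mu\|v\|^2\le D_\mu(t,\lambda)-\mu\|v-a\|^2$ for all $v$ in the box. Since $\|v-a\|^2+\|v\|^2\ge\|a\|^2/2$, it follows that

$$D_{2\mu}(t,\lambda)\le D_\mu(t,\lambda)-\tfrac\mu2\|a\|^2 .$$

Also $\eta\|a\|\le\frac\mu2\|a\|^2+\frac12\eta\Psi$. Together with (5), these inequalities show that any number $\hat D$ with $|\hat D-D_\mu(t,\lambda)|\le\eta\|a\|$ satisfies

$$\sigma_U(t)-\tfrac52\eta\Psi\ \le\ \hat D\ \le\ D_{\mu/2}(t,\lambda)+\tfrac12\eta\Psi.\tag{6}$$

**Step 3: a net of multipliers.** The finite set $\mathcal T=\{W^\top u:W\in\mathcal P\}$ has diameter at most $2F$. By (5), each $t\in\mathcal T$ has a multiplier $\lambda_t$ with $D_0(t,\lambda_t)\le\sigma_U(t)+\eta\Psi$. Let $\Pi$ be the convex hull of these multipliers.

For $t,t'\in\mathcal T$ and any $v$, we have $\langle t-t',v\rangle-\frac\mu2\|v\|^2\le2F^2/\mu$. Hence

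$$D_{\mu/2}(t,\lambda_{t'})\le D_0(t',\lambda_{t'})+\frac{2F^2}{\mu}\le\sigma_U(t)+2F\Psi+\eta\Psi+\frac{2F^2\Psi}{\eta}\le\sigma_U(t)+\eta\Psi+\frac{4F^2\Psi}{\eta}.$$

By convexity, the same bound holds for $D_{\mu/2}(t,\cdot)$ on all of $\Pi$. Put $\theta=\eta^2/(4F^2)$. Using convexity again, and $D_{\mu/2}\le D_0$, we obtain

$$D_{\mu/2}(t,\lambda)\le\sigma_U(t)+2\eta\Psi\qquad\text{for all }\lambda\in(1-\theta)\lambda_t+\theta\Pi.\tag{7}$$

If $\Pi$ is a point, let $E=\Pi$. Otherwise, by John's theorem, the affine hull of $\Pi$ has a Euclidean metric in which $\Pi$ contains a unit ball and lies in a ball of radius $q$. Let $E$ be a $\theta$-net of $\Pi$ in this metric with $|E|\le(1+2q/\theta)^q$. Each set $(1-\theta)\lambda_t+\theta\Pi$ contains a closed ball of radius $\theta$ centered in $\Pi$, so it meets $E$.

Now let $t\in\mathcal T$, and suppose that we have numbers $\hat D(\lambda)$, $\lambda\in E$, which all satisfy (6). By (6) and (7),

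$$\Big|\min_{\lambda\in E}\hat D(\lambda)-\sigma_U(t)\Big|\le\tfrac52\eta\Psi=\frac\epsilon2.\tag{8}$$

**Step 4: counting.** Build a set $E_k$ as above for each $k\le N$. These sets depend on $\mathcal P$ as a whole, but not on which member of $\mathcal P$ is observed. There are $N'\le N(1+2q/\theta)^q$ pairs $(k,\lambda)$ with $\lambda\in E_k$.

Draw $W$ uniformly from $\mathcal P$, and then draw $m=\lceil8\log(2N')\rceil$ independent observations from $Q_W$. For each pair $(k,\lambda)$, apply the statistic of Lemma 4.1 for $u_k$ and the corresponding function $D_\mu(\cdot,\lambda)$ to each observation, and take a median. By Hoeffding's inequality, this median violates (6) at $t=W^\top u_k$ with probability at most $e^{-m/8}\le1/(2N')$.

So with probability at least $1/2$, inequality (8) holds for every $k$. On that event the estimates identify $W$, because $\mathcal P$ is separated. The mutual information between $W$ and the observations is at most $m\max_{W\in\mathcal P}\mathrm{KL}(Q_W\|Q_{W_0})$. Fano's inequality gives

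$$\tfrac12\log|\mathcal P|\le\log2+Cm\log^3(2d)\,F^2/\eta^2 .$$

Substituting $m$, $\theta$ and $\eta$ proves the lemma. The term $\log2$ is absorbed because $\eta\le F$. □

### A.3. Covering Images

For a set $U$ of type (b), let its *relaxation* $\bar U$ be obtained by replacing each $\Gamma_j$ with its convex hull. Then $\bar U\supset U$, and $\bar U$ is 1-coupled of type (a). We call coordinate $j$ *frozen* if $\Gamma_j$ is a single point.

**Lemma A.1.** *Let $U$ have type (b) and lie in the ball of radius $\Psi$. Suppose that $|v_j|\le\Psi$ for all $j$ and all $(v_j,c_j)\in\Gamma_j$. Then $\bar U$ lies in the ball of radius $\sqrt2\Psi$. If $\|W_j\|\le\theta$ for all coordinates $j$ that are not frozen, then $d_H(WU,W\bar U)\le4\theta\Psi$.*

*Proof.* Let $\bar v\in\bar U$. Let $\varphi:\mathbb R^d\to\mathbb R$ be concave along every direction supported on at most two coordinates, neither of them frozen. We claim that there are $v'\in\bar U$ and $v\in U$ such that $\varphi(v')\le\varphi(\bar v)$, and $v$ and $v'$ differ in at most one coordinate, which is not frozen.

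Write each value–cost pair of $\bar v$ as a finite mixture of points of $\Gamma_j$. Suppose that two coordinates each have at least two atoms, and choose two atoms in each. Shifting mass within these two pairs gives a rectangle of mixtures, with the current one in its interior. The total cost is affine on the rectangle, so it is constant on some line through the current point. Along this line $\varphi$ is concave. We can therefore move to one of the two endpoints without increasing $\varphi$, and this removes an atom.

After finitely many moves, at most one coordinate has several atoms. Call the resulting point $v'$. Replacing the remaining mixture by its cheapest atom gives a point $v\in U$. This proves the claim.

Taking $\varphi(z)=-\|z\|^2$ gives $\|\bar v\|^2\le\|v'\|^2\le\|v\|^2+\Psi^2\le2\Psi^2$. This is the first assertion.

For the second, take $\varphi(z)=\|W(z-\bar v)\|^2-2\theta^2\|z\|^2$. It has the required concavity, because $\|We\|^2\le2\theta^2\|e\|^2$ for the directions $e$ in question. From $\varphi(v')\le\varphi(\bar v)\le0$ we get $\|W(v'-\bar v)\|\le\sqrt2\,\theta\|v'\|\le2\theta\Psi$. Finally, $\|W(v-v')\|\le2\theta\Psi$. □

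*Proof of Lemma 4.3.* We first treat $N$ individual $q$-coupled sets in the ball of radius $\Psi$. We show that their images can be covered simultaneously at any accuracy $\epsilon>0$, with the stated bound and with $N$ in place of $nM$.

**Step 1: sets of type (a).** These sets are compact and convex, so

$$d_H(WU,W'U)=\sup_{\|u\|=1}\big|\sigma_U(W^\top u)-\sigma_U(W'^\top u)\big|.$$

The map $u\mapsto\sigma_U(W^\top u)$ is $s\Psi$-Lipschitz. Take an $\epsilon/(4s\Psi)$-net of the unit sphere with at most $(1+8s\Psi/\epsilon)^r$ points. Apply Lemma 4.2, at accuracy $\epsilon/2$, to all pairs consisting of a net point and a set. The resulting Hausdorff error is at most $\epsilon/2+2\cdot\epsilon/4=\epsilon$, and the cardinality is as claimed.

**Step 2: sets of both types.** Now $W_0=0$. Put $\theta=\epsilon/(16\Psi)$. For $W\in\mathcal W$, the set $J=\{j:\|W_j\|>\theta\}$ has at most $F^2/\theta^2$ elements. Partition $\mathcal W$ into cells on which $J$ is constant and the submatrix $W_J$ satisfies $\|W_J-V\|_F\le\theta$, for a fixed $V$ with $\|V\|_F\le F$. This can be done so that the logarithm of the number of cells is at most

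$$\frac{F^2}{\theta^2}\big[\log(d+1)+r\log(1+2F/\theta)\big].\tag{9}$$

Fix a cell and a set $U$ of type (b). Delete from each $\Gamma_j$ the pairs that occur in no feasible configuration. The sets $\Gamma_j$ remain compact, and all remaining values satisfy $|v_j|\le\Psi$.

Cover the ball of radius $F\Psi$ in $\mathbb R^r$ by at most $(1+2F/\theta)^r$ closed balls $B$ of radius $\theta\Psi$. For each $B$, consider the feasible configurations with $Vv_J\in B$. If there are any, choose one that minimizes $\sum_{j\in J}c_j$, which is possible by compactness. Freeze the coordinates in $J$ at the value–cost pairs of this configuration. This defines a set $U^B\subset U$ of type (b).

Given $v\in U$, choose $B$ containing $Vv_J$ and replace $v_J$ by the frozen values. The total cost does not increase, so the new point lies in $U^B$. The replacement moves $Vv_J$ by at most $2\theta\Psi$ and moves $v_J$ by at most $2\Psi$. For $W$ in the cell, it therefore moves $Wv$ by at most $4\theta\Psi$. Conversely, by Lemma A.1, every point of $W\bar U^B$ is within $4\theta\Psi$ of $WU^B\subset WU$. Thus

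$$d_H\Big(WU,\ \bigcup_BW\bar U^B\Big)\le4\theta\Psi=\frac\epsilon4\qquad\text{for every $W$ in the cell.}\tag{10}$$

The sets $\bar U^B$ depend only on $U$ and the cell. They have type (a) and lie in the ball of radius $\sqrt2\Psi$. Apply Step 1 within the cell, at accuracy $\epsilon/2$, to these sets and to the original sets of type (a). There are at most $N(1+2F/\theta)^r$ sets in all. By (10), the result covers the original images at accuracy $\epsilon$. Taking the union over the cells adds (9) to the logarithm of the cardinality, which stays within the claimed bound.

**Step 3: unions.** Apply the above at accuracy $\epsilon/2$ to the pieces of $U(x_1),\dots,U(x_n)$, of which there are at most $nM$. The Hausdorff distance between two unions is at most the largest distance between corresponding pieces. Passing from the unions to the sets $U(x_i)$ adds at most $2s\zeta\le\epsilon/2$. □

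### A.4. The Generalization Bound

*Proof of Lemma 4.4.* Take $\mathcal P$ from Lemma 4.3 at accuracy $\epsilon/(2\kappa)\ge4s\zeta$. For each $W'\in\mathcal P$, take an $\epsilon/4$-cover of $\ell\circ\mathcal H$ on $\tilde S_{W',\epsilon}$ with at most $e^{H(\epsilon)}$ elements.

Consider the adversarial loss of a model $(h,W)$ on example $i$. Replacing $W$ by its representative $W'$ changes this loss by at most $\epsilon/2$. Replacing $W'U(x_i)$ by its net $C_i$ changes it by at most $\epsilon/4$. Replacing $\ell\circ h$ by its representative changes the maximum over $C_i$ by at most $\epsilon/4$. So $|\mathcal P|e^{H(\epsilon)}$ vectors cover $\mathcal G_{\rm adv}$ on $S$ at accuracy $\epsilon$. Finally, $\mathcal L(\epsilon/(2\kappa))\le2\mathcal L(\epsilon/\kappa)$. □

The next statement combines the Rademacher bound (Mohri et al., 2018) with Dudley's entropy integral (Bartlett et al., 2017), as in Mustafa et al. (2022, Appendix A).

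**Theorem A.2.** *Let $\mathcal G$ be a class of functions with values in $[0,1]$. With probability at least $1-\gamma$ over an i.i.d. sample $S=(z_1,\dots,z_n)$, for all $g\in\mathcal G$ and $\alpha\in(0,1]$,*

$$\mathbb Eg\le\frac1n\sum_{i=1}^ng(z_i)+3\sqrt{\frac{\log(2/\gamma)}{2n}}+8\alpha+\frac{24}{\sqrt n}\int_\alpha^1\sqrt{\log\mathcal N_\infty(\epsilon,\mathcal G,S)}\,d\epsilon .$$

*Proof of Theorem 4.5.* Apply Theorem A.2 to $\mathcal G_{\rm adv}$. For $\epsilon\ge\alpha$, Lemma 4.4 bounds the integrand by

$$\sqrt{H(\epsilon)}+C\kappa F\Psi\sqrt{\mathcal L(\alpha/\kappa)}\,/\,\epsilon .$$

Integrating over $[\alpha,1]$ gives the result. □

### A.5. Symmetric Norms

We prove Remark 4.7. Let $U(x)=x+\mathcal B$ lie in the ball of radius $\Psi$. Since $\mathcal B=-\mathcal B$, both $x$ and $\mathcal B$ also lie in that ball.

For $k\le d$, the set $T_k=\{v:\|v\|_\infty\le k^{-1/2},\ \|v\|_1\le k^{1/2}\}$ lies in the unit ball and is 1-coupled of type (a). The number $\sqrt k\,\sigma_{T_k}(t)$ is the sum of the $k$ largest values $|t_j|$. Rearrangement and summation by parts give

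$$\sigma_{\mathcal B}(t)=\max_a\sum_{k=1}^d(a_k-a_{k+1})\sqrt k\,\sigma_{T_k}(t),$$

where $a$ ranges over the nonnegative nonincreasing vectors in $\mathcal B$ and $a_{d+1}=0$. The coefficients are nonnegative, and their sum is at most $\sum_ka_k/\sqrt k\le\Psi\sqrt{1+\log d}$.

Apply Step 1 of the proof of Lemma 4.3 to the $d+n$ sets $\Psi T_k$ and $\{x_i\}$, at accuracy $\epsilon/(2\sqrt{1+\log d})$. This covers all images $W(x_i+\mathcal B)$ at accuracy $\epsilon$. The rest of the proof is unchanged. □

## B. Proofs of the Applications in Section 5

*Proof of Corollary 5.1.* The adversarial ramp loss at $(x,y)$ is a $1/\rho$-Lipschitz function of

$$\max_{k\ne y}\sigma_{U(x)}\big(W^\top(e_k-e_y)\big).$$

Let $\epsilon\ge1/n$. Replacing $U(x)$ by the union of its pieces changes the loss by at most $\sqrt2\Lambda\zeta/\rho\le\epsilon/2$. The support function of a union is the maximum of the support functions of its pieces.

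Apply Lemma 4.2, at accuracy $\epsilon\rho/(2\sqrt2)$, to the pairs consisting of a piece of $U(x_i)$ and a direction $(e_k-e_{y_i})/\sqrt2$. There are at most $nMK$ such pairs. This gives an $\epsilon$-cover of $\mathcal G_{\rm adv}$ on $S$. Now use Theorem A.2 with $\alpha=1/n$. □

For networks we use the following result, in the form stated by Mustafa et al. (2022, Lemma C.1).

**Lemma B.1 (Ledent et al., 2021).** *Let $\mathcal G$ be the class of ramp losses of networks with layer widths $m_l$ that satisfy (3). On any set $S'$ of $N$ labeled points of norm at most $b$,*

$$\log\mathcal N_\infty(\epsilon,\mathcal G,S')\le\frac{CL^2b^2}{\rho^2\epsilon^2}\prod_{l=1}^Ls_l^2\,\Big(\sum_{l=1}^L\frac{a_l^2}{s_l^2}\Big)\log\Big(C\Big(\frac{b\,\Xi}{\epsilon\rho}+\max_lm_l\Big)N+1\Big),$$

*where $\Xi=(\prod_is_i)\max_la_lm_l/s_l$.*

*Proof of Corollary 5.3.* Let the rows of $V\in\mathbb R^{r\times d}$ be $r$ leading orthonormal right singular vectors of $W^1$, and put $B=W^1V^\top$. Then $W^1=BV$, and $B$ has the same row norms and spectral norm as $W^1$. The columns of $B$ are orthogonal. Their norms $\varsigma_1,\dots,\varsigma_r$ satisfy $\sum_i\varsigma_i^2=\|W^1\|_F^2\le a_1^2$.

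Let $\Delta$ be the diagonal matrix whose $i$-th entry is the smallest positive integer multiple of $a_1/\sqrt r$ that is at least $\varsigma_i$. Then $\|\Delta\|_F\le2a_1$ and $\|B\Delta^{-1}\|_{\rm op}\le1$. There are at most $r^r$ possible matrices $\Delta$.

Fix one of them, and let $\mathcal W=\{\Delta V:VV^\top=I\}$. We may take $W_0=0$ and $F=s=2a_1$. Let $\mathcal H$ consist of the maps

$$\xi\mapsto W^L\phi\big(\cdots\phi(B\Delta^{-1}\xi)\big),$$

where $(B,W^2,\dots,W^L)$ satisfies (3) and $\|B\Delta^{-1}\|_{\rm op}\le1$. Every network associated with this $\Delta$ has the form $h(Wx)$ with $h\in\mathcal H$ and $W\in\mathcal W$. The ramp loss is $2/\rho$-Lipschitz in the sup norm, so Assumption 3.1 holds with the stated $\kappa$.

Every point $\xi$ in $\tilde S_{W,\epsilon}$ equals $\Delta Vv$ for some $\|v\|\le\Psi$, so $\|\Delta^{-1}\xi\|\le\Psi$. Apply Lemma B.1 to the points $\Delta^{-1}\xi$ and use (2). For $\epsilon\ge1/n$, this allows

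$$H(\epsilon)=\tilde O\Big(\frac{rL^2\Psi^2}{\rho^2\epsilon^2}\prod_ls_l^2\sum_l\frac{a_l^2}{s_l^2}\Big).$$

Moreover, $\kappa F\Psi=\frac{4\Psi}{\rho}\big(\prod_ls_l\big)\frac{a_1}{s_1}$. Apply Theorem 4.5 with $\alpha=1/n\ge8\kappa s\zeta$ and failure probability $\gamma r^{-r}$. A union bound over $\Delta$ completes the proof. □

## C. Proof of the Fast Rate in Section 6

We use the relative margin bound of Bartlett (1998). Let $\mathcal G$ be a real-valued class and let $\varrho,\beta>0$. Suppose that on every sample of size $2n$, the class has an $\ell_\infty$ cover of size at most $N$ at a scale smaller than $\varrho/2$. Then, with probability at least $1-4Ne^{-n\beta^2/4}$, every $g\in\mathcal G$ satisfies $p\le\hat p+\beta\sqrt p$. Here $p=\Pr(g<0)$, and $\hat p$ is the empirical frequency of $g<\varrho$.

*Proof of Theorem 6.1.* Apply this bound to the class $\frac34-\mathcal G_{\rm adv}$, with $\varrho=1/2$ and covers at scale $1/8$. Then $\mathrm{err}_{\rm adv}(f)\le p$, and Markov's inequality gives $\hat p\le4\hat R_{\rm adv}(f)$. The inequality $p\le\hat p+\beta\sqrt p$ implies $p\le2\hat p+\beta^2$. Take $\beta^2=4\log(4N/\gamma)/n$, and bound $\log N$ by Lemma 4.4 for samples of size $2n$. □

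## D. Proof of the Lower Bounds in Section 7

*Proof of Theorem 7.1.* Hoeffding's inequality for random sign vectors shows that $\mathbb R^k$ contains $\lfloor e^{k/16}\rfloor$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. Put $k=\lceil16\log D\rceil$ and $m=\lfloor D/32\rfloor$. For large $D$ we can choose two such families:

$$p_1,\dots,p_m\in\mathbb R^k,\qquad b_I\in\mathbb R^{D-k}\quad(I\subset\{1,\dots,m\}).$$

Let $Z=\{(p_i,b_I):i\in I\}\subset\mathbb R^D$. Define $W_I:\mathbb R^D\to\mathbb R^{k+1}$ by $W_I(a,b)=(a,\langle b_I,b\rangle)$, and put $W_0(a,b)=(a,0)$. Then $\|W_I-W_0\|_F=\|W_0\|_{\rm op}=1$.

In each case we construct points $x_1,\dots,x_m$ such that model $I$ has adversarial loss $\mathbb 1[i\in I]$ at $x_i$. Labels play no role.

**Cases 1 and 2.** Let $x_i=(p_i,0)$. Take $\mathcal B=\operatorname{conv}(Z\cup-Z)$ in Case 1 and $\mathcal B=Z\cup-Z$ in Case 2. Use the head $h(a,t)=\|a\|+t$ and the loss $\min\{1,(4h-11)_+\}$, so that $\kappa=4\sqrt2$.

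Since $h$ is convex, in both cases the maximum of $h(W_I(x_i+\delta))$ is attained at some $\delta=\pm(p_{i'},b_{I'})$ with $i'\in I'$. The value at such a point is

$$\|p_i\pm p_{i'}\|\pm\langle b_I,b_{I'}\rangle .$$

If $i\in I$, the choice $\delta=(p_i,b_I)$ gives the value 3, so the loss is one. Suppose that $i\notin I$. If $i'\ne i$, the value is at most $\sqrt3+1$. If $i'=i$, then $I'\ne I$ and the value is at most $5/2$. Both numbers are below $11/4$, so the loss is zero.

In Case 1, the set $x_i+\mathcal B$ is $D$-coupled of type (a), with $\Gamma_j=\{(v,ve_j):|v|\le3\}$ and $\Omega=x_i+\mathcal B$. In Case 2, it is a union of at most $2m2^m\le e^D$ points, each of type (a).

**Case 3.** Use the matrices $W_I^\top$, centered at $W_0^\top$, the points $x_i=(p_i,1)\in\mathbb R^{k+1}$, and $U(x)=\{x\}$. Let the loss at $\xi\in\mathbb R^D$ be $(1-\operatorname{dist}(\xi,Z))_+$. We have $W_I^\top x_i=(p_i,b_I)$, and distinct points of this form are at distance at least one. So the loss is again $\mathbb 1[i\in I]$.

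**The gap.** Let $\mathcal D$ be uniform on $x_1,\dots,x_m$, and let $n_i$ be the number of occurrences of $x_i$ in the sample. Then

$$\sup_I\big(R_{\rm adv}-\hat R_{\rm adv}\big)=\frac1{2n}\sum_{i=1}^m\Big|n_i-\frac nm\Big|.$$

For $n\ge m\ge2$, the centered binomial variable $X=n_i-n/m$ satisfies $\mathbb EX^2\ge n/(2m)$ and $\mathbb EX^4\le4(n/m)^2$. Hölder's inequality gives

$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac16\sqrt{\frac nm}.$$

The expected gap is therefore at least $\frac1{12}\sqrt{m/n}\ge c\sqrt{D/n}$. □
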